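\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Z{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\bf A sharp variance bound for the overlap of two finitely dependent
random sets, with application to the GcoPS colocalization test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GcoPS test compares the centered overlap of two binary images with a
Gaussian law of variance $S=\sum_h C_1(h)C_2(h)$, where $C_1$ and $C_2$ are
the auto-covariances of the images. We determine how small $S$ can be. For
two stationary $R$-dependent random sets in $\Z^d$ with coverage rates $p_1$
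and $p_2$, we prove that $S\ge c_d\,p_1(1-p_1)p_2(1-p_2)R^{-2d}$. For Gaussian
fields, $S$ can be exponentially small in $R$. Explicit dead leaves models
attain the order $R^{-2d}$ whenever $p_1$ and $p_2$ are rational with coprime
denominators. When the denominators share a factor, the infimum over block
factors of independent noise has order $R^{-d}$ instead. As an application,
let the coverage rates stay away from $0$ and $1$, and truncate the empirical
covariances at lag $R$. In every dimension, an edge-corrected GcoPS statistic
is then asymptotically normal under independence, uniformly over all such
sets, on growing cubes of side $L\ge R^{4+\varepsilon}$. If $R\ll L\ll R^4$,
uniform normality fails, with or without the correction.
\end{abstract}

\section{Introduction}

\subsection{Practical challenge}

Two kinds of molecules are said to colocalize when they occupy the same parts
of a cell more often than chance would explain. \citet{LPZK} assess this by
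segmenting the two fluorescence channels and testing the independence of the
resulting random sets. Their procedure, GcoPS, needs no resampling, because
its score is asymptotically Gaussian.

That limit is taken with the laws of the two sets held fixed, so it does not
say how large the window must be compared with the range of spatial
dependence. The authors point out this lack of control. On the basis of
simulations, they advise windows of at least five times the mean object size.
The question matters because GcoPS is meant to be run on small sub-windows.
We ask what can be guaranteed from the two structural assumptions of the
method, stationarity and finite-range dependence.

\subsection{Statistical formulation and existing results}

For independent sets with auto-covariances $C_1$ and $C_2$, the variance per
pixel of the centered overlap tends to
\[
S=\sum_{h\in\Z^d}C_1(h)C_2(h).
\]
This formula goes back to \citet{Bartlett} and underlies the effective sample
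size of \citet{CRH}. Central limit theorems with a growing range of
dependence are available \citep{Berk,J88,J21}, but they take the size of the
variance as an input. The variance per site of a finitely dependent field can
vanish altogether \citep{J15}. The difficulty is therefore to bound $S$ from
below.

\citet{LPZK} assume $S>0$. \citet[Theorem~1]{MDGM} obtain the lower bound
$C_1(0)C_2(0)$ by assuming that both covariances are non-negative. This
excludes the negative correlations produced by repulsion or by periodic
textures. Without that assumption the terms of $S$ can cancel, which happens
when the two spectra are nearly disjoint.

Discrete values are known to constrain a spectrum. \citet{BSW} prove that a
finitely valued stationary process on $\Z$ whose spectrum has a gap is
periodic. We borrow from their proof the idea, which they trace to Szeg\H{o},
of rounding a linear predictor. \citet[Theorem~1]{Tamir} bounds the entropy
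rate of an integer-valued process in terms of its spectral density. That
bound never falls below $\frac12\log(2\pi e/12)$, so it gives no information
on the low-entropy processes that matter here. We know of no earlier
polynomial lower bound for $S$ without a sign condition.

\subsection{Contribution}

We show that for stationary $R$-dependent binary images with fixed coverage
rates, $S$ is at least of order $R^{-2d}$. We construct sets that attain this
order for suitable rational coverage rates. Together, the bound and the
construction show that the critical window side for uniform normality of the
edge-corrected GcoPS score is $R^{4+o(1)}$, whatever the dimension.

Section~\ref{sec:bound} states the lower bound and Section~\ref{sec:sharp}
describes the extremal sets. Section~\ref{sec:window} applies both to GcoPS,
and Section~\ref{sec:disc} discusses what remains open. The proofs are in the
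appendix.

\section{The lower bound}\label{sec:bound}

\subsection{Mathematical foundations}

Throughout, $\|\cdot\|$ is the maximum norm and $R\ge1$ is an integer. A
random set $\Gamma\subset\Z^d$ is \emph{$R$-dependent} if its restrictions to
any two regions at distance greater than $R$ are independent. \citet{LPZK}
word this condition for pairs of pixels, but their proof uses it for regions.
Passing to the Euclidean norm changes $R$ by a factor of at most $\sqrt d$.

We call $\Gamma$ a \emph{block factor of range $R$} if
\[
\mathbf 1_\Gamma(x)=\Psi\big((U_{x-z})_{z\in\{0,\dots,R\}^d}\big)
\]
for a measurable $\Psi$ and i.i.d.\ random elements $U_z$. Block factors of
range $R$ are stationary and $R$-dependent. Boolean models with bounded
grains and thresholded finite moving averages are examples.

Let $\Gamma_1$ and $\Gamma_2$ be independent stationary random sets. Write
$p_i=\P(0\in\Gamma_i)\in(0,1)$ for the coverage rates, and put
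$v_i=p_i(1-p_i)$. The centered images are
\[
X_x=\mathbf 1_{\Gamma_1}(x)-p_1,\qquad Y_x=\mathbf 1_{\Gamma_2}(x)-p_2,
\]
with $C_1(h)=\E X_0X_h$ and $C_2(h)=\E Y_0Y_h$. For a window
$\Omega\subset\Z^d$ with $n$ pixels, let
$\Lambda_h=\{x\in\Omega:x+h\in\Omega\}$ and $N_h=|\Lambda_h|$. The centered
overlap and its variance are
\[
W=\sum_{x\in\Omega}X_xY_x,\qquad V=\Var W=\sum_hN_hC_1(h)C_2(h).
\]
For finitely dependent sets, $V/n\to S$ along growing cubes.

\subsection{Statement}

\begin{prop}\label{prop:lower}
There is a constant $c_d>0$, depending only on $d$, with the following
property. Let $\Gamma_1$ and $\Gamma_2$ be independent stationary random sets
that are $R_1$-dependent and $R_2$-dependent, respectively. Then, for every
finite window,
\[
\frac Vn\ge \frac{c_d\,v_1v_2}{(R_1R_2)^d},
\qquad\text{and hence}\qquad
S\ge \frac{c_d\,v_1v_2}{(R_1R_2)^d}.
\]
\end{prop}

The proof bounds $V/n$ from below by the product of two prediction errors,
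and bounds each prediction error through entropy. Independence of distant
pixels gives an entropy per pixel of order at least $R^{-d}$, which would
lose a factor $\log R$ in each image. The main step shows that stationarity
forces the larger order $R^{-d}\log R$, which removes this loss.

\begin{rem}\label{rem:gauss}
The bound is a consequence of segmentation and fails for grey-level images.
Consider the unit-variance Gaussian fields with spectral densities
\[
\binom{2R}{R}^{-d}\prod_{j=1}^d|1+e^{i\omega_j}|^{2R}
\quad\text{and}\quad
\binom{2R}{R}^{-d}\prod_{j=1}^d|1-e^{i\omega_j}|^{2R}
\]
with respect to $(2\pi)^{-d}d\omega$. Both are $R$-dependent, and Parseval's
identity gives $S=\binom{2R}{R}^{-d}=4^{-dR+o(R)}$.
\end{rem}

\section{Sharpness on synthetic random sets}\label{sec:sharp}

Fix $p_1$ and $p_2$. Let $S_{\min}(R)$ be the infimum of $S$ over pairs of
stationary $R$-dependent sets with these coverage rates. Let
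$S^{\rm bf}_{\min}(R)$ be the infimum over pairs of block factors of range
$R$ with these coverage rates.

\begin{prop}\label{prop:sharp}
Let $p_1=a/r$ and $p_2=b/s$ be fractions in $(0,1)$, in lowest terms. Up to
constants depending only on $d$, $p_1$ and $p_2$:
\begin{enumerate}
\item[(i)] if $\gcd(r,s)=1$, then
$S_{\min}(R)\asymp S^{\rm bf}_{\min}(R)\asymp R^{-2d}$;
\item[(ii)] if $\gcd(r,s)>1$, then $S^{\rm bf}_{\min}(R)\asymp R^{-d}$.
\end{enumerate}
\end{prop}

Thus block factors with coverage rates $(1/2,1/3)$ can have a variance of
smaller order than any block factors with rates $(1/2,1/2)$.

The examples are lattice versions of the dead leaves model
\citep{Matheron,BGR}. Take a finite set $A$ of non-negative integers and a
periodic pattern $g:\Z\to\{0,1\}$. At every $z\in\Z^d$ lay the leaf $z+A^d$.
Give it a depth that is uniform on $[0,1]$ and a phase $\Phi_z$ that is
uniform over one period of $g$, all independently. If $z+A^d$ is the
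shallowest leaf containing the pixel $x$, set
\begin{equation}\label{eq:leaves}
\mathbf 1_\Gamma(x)=g\Big(\Phi_z+\sum_{j=1}^d(x_j-z_j)\Big).
\end{equation}
This is a block factor of range $\max A$, and its coverage rate is the mean
of $g$.

Take stripes of period $2$ in one image and of period $3$ in the other. Their
centered product cancels in the interior of the leaves. With cubic leaves the
corners still contribute, and one obtains only $S=O(R^{-d})$. The corner
contributions cancel too if the ends of the interval are replaced by a fringe:
\begin{equation}\label{eq:fringe}
A=\{0\}\cup\{2,3,\dots,\ell-1\}\cup\{\ell+1\}.
\end{equation}
For general coprime periods $r$ and $s$, the fringe is given by the set of
non-negative integer combinations of $r$ and $s$. Part (ii) shows that when
the denominators share a factor, no block factors achieve such a cancellation.

\section{Application to the size of the testing window}\label{sec:window}

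Let $\bar X$ and $\bar Y$ be the means over $\Omega$. The quantities
\begin{align*}
\hat D_n&=\frac1n\sum_{x\in\Omega}(X_x-\bar X)(Y_x-\bar Y),\\
\hat C_1(h)&=\frac1{N_h}\sum_{x\in\Lambda_h}(X_x-\bar X)(X_{x+h}-\bar X),
\end{align*}
and the analogous $\hat C_2(h)$, can be computed from the images. We put
$\hat C_i(h)=0$ if $N_h=0$. Define
\[
\hat S_n=\sum_{\|h\|\le R}\hat C_1(h)\hat C_2(h),\qquad
\hat V_n=\sum_{\|h\|\le R}N_h\hat C_1(h)\hat C_2(h),
\]
and
\[
T_n=\frac{n\hat D_n}{\sqrt{n\hat S_n}},\qquad
T_n^*=\frac{n\hat D_n}{\sqrt{\hat V_n}}.
\]
A statistic is set to $0$ if its variance estimate is not positive. Here
$T_n$ is the GcoPS score truncated at lag $R$, and $T_n^*$ is its
edge-corrected form. The latter is also a GcoPS score: \citet{LPZK} allow any
consistent covariance estimators, and $T_n^*$ corresponds to
$(N_h/n)^{1/2}\hat C_i(h)$.

In the next statement, the range and both laws may change with the window.
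Convergence along all such sequences is the same as uniform convergence over
the class.

\begin{prop}\label{prop:window}
Consider a sequence of windows with $n\to\infty$ and a sequence of ranges
$R$. In (i) and (ii), fix $\varepsilon>0$ and take any sequence of independent
pairs of stationary $R$-dependent sets with
$p_1,p_2\in[\varepsilon,1-\varepsilon]$.
\begin{enumerate}
\item[(i)] If $n\ge R^{4d+\varepsilon}$, then $T_n^*\to\mathcal N(0,1)$ in
distribution, whatever the shapes of the windows.
\item[(ii)] If the windows are cubes of side $L\ge R^{3d+1+\varepsilon}$,
then also $T_n\to\mathcal N(0,1)$ in distribution.
\item[(iii)] Let the windows be cubes of side $L$, with $L/R\to\infty$ and
$L/R^4\to0$. For every $t\ge1$, there is a sequence of independent pairs of
block factors of range $R$, with coverage rates $1/2$ and $1/3$, for which
\[
\liminf\P(T_n\ge t)\ge \frac{c'_d}{t^2}
\qquad\text{and}\qquad
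\liminf\P(T_n^*\ge t)\ge \frac{c'_d}{t^2}.
\]
The constant $c'_d>0$ depends only on $d$.
\end{enumerate}
\end{prop}

Parts (i) and (iii) show that the critical exponent of the window side for
$T_n^*$ is exactly $4$. Below it, the worst-case null tail is as heavy as the
bound in Chebyshev's inequality, up to a constant. A test of small nominal
level $\alpha$ can then have a true level of order at least
$1/\log(1/\alpha)$.

\begin{rem}
For $d=1$, \citet[Theorem~1.4]{J21} implies that a sum of $R$-dependent
variables bounded by $1$ is asymptotically normal as soon as its variance
divided by $R^2$ tends to infinity. Using this in the proof, on intervals the
condition $L/R^4\to\infty$ suffices in both (i) and (ii).
\end{rem}

\begin{rem}\label{rem:positive}
If both covariances are non-negative, the critical exponent for $T_n^*$ is
$2$. Indeed $V\ge nv_1v_2$, so the proof of (i) needs only
$n\ge R^{2d+\varepsilon}$. Conversely, the conclusion of (iii) holds within
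this class when $L/R\to\infty$ and $L/R^2\to0$; see the end of
Appendix~\ref{app:window}.
\end{rem}

\section{Discussion}\label{sec:disc}

For stationary $R$-dependent sets, the hypothesis $S>0$ holds automatically,
with a polynomial margin whose order cannot be improved in general. As a
result, the edge-corrected score is asymptotically normal with a growing
range and with no regularity condition on the window. Remark~\ref{rem:gauss}
shows that the margin comes from working with binary images.

On the other hand, stationarity and finite-range dependence alone cannot
justify the Gaussian calibration on windows of side $R\ll L\ll R^4$. This is
a worst-case statement. Our examples combine fine stripes with rare large
objects, and the constant $c'_d$ is small, so they do not contradict the
simulations of \citet{LPZK} at the 5\% level. They do call for caution with
very small $p$-values. The statement also concerns the Gaussian calibration
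only: shift tests such as that of \citet{Harris} for time series are valid
under stationarity alone.

We have not analyzed the data-driven truncation used in the GcoPS software,
and three questions remain open. For $d\ge2$, we only locate the critical
exponent of the uncorrected score $T_n$ in $[4,3d+1]$. We do not know whether
Proposition~\ref{prop:sharp}(ii) extends to finitely dependent sets that are
not block factors. Nor do we know the order of $S_{\min}(R)$ at irrational
coverage rates.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}

Let $\xi$ be the indicator field of a stationary $R$-dependent set with
coverage rate $p\in(0,1)$. Put $q=\min(p,1-p)$ and $y=q(R+1)^{-d}\le1/4$. We
write $\xi_B$ for the restriction of $\xi$ to $B$, and $H$ for Shannon
entropy in nats. In both lemmas, $P$ is any finite set of sites that precede
$0$ in lexicographic order.

\begin{lem}\label{lem:entropy}
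$H(\xi_0\mid\xi_P)\ge \frac12\,13^{-d}\,y\log(1/y)$.
\end{lem}

\begin{proof}
Let $B=\{x:\|x\|\le6R\}$ and $D=\{x\in B:\|x\|>R\}$. A vector $u$ with
$0<\|u\|\le R$ is a \emph{short period} of a pattern $w\in\{0,1\}^B$ on
$E\subset B$ if $w(x)=w(x+u)$ whenever $x$ and $x+u$ lie in $E$. Call $w$
\emph{periodic} if it has a short period on $B$.

\emph{Step 1: $\xi_B$ is not periodic with probability at least $q$.}
We build a single function $G$ of $w_D$ such that $G(w_D)=w(0)$ for every
periodic $w$. The argument commutes two periods, in the spirit of \citet{FW}.

If $w$ has no short period on $D$, put $G(w_D)=0$. Otherwise let $u'$ be the
lexicographically first one, and let $k'$ be the least positive integer with
$\|k'u'\|>R$. Then $\|k'u'\|\le2R$, and we put $G(w_D)=w(k'u')$.

Suppose that $w$ has a short period $u$ on $B$. Then $u'$ exists. Choose
$k\ge1$ with $3R<\|ku\|\le4R$. The points $ju$ and $k'u'+ju$, for
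$0\le j\le k$, lie in $B$. The points $ku+ju'$, for $0\le j\le k'$, lie in
$D$. Using the periods $u$, $u'$ and $u$ in turn,
\[
w(0)=w(ku)=w(ku+k'u')=w(k'u')=G(w_D).
\]
Since $\xi_0$ is independent of $\xi_D$, it follows that
\[
\P(\xi_B\text{ is periodic})\le\P\{G(\xi_D)=\xi_0\}\le1-q.
\]

\emph{Step 2: a non-periodic pattern has probability at most $(R+1)^{-d}$.}
For $z\in\{0,\dots,R\}^d$, consider the event that $\xi_{z+x}=w(x)$ for all
$x\in B$. If it occurs for two distinct $z$ and $z'$, then $z'-z$ is a short
period of $w$ on $B$. For non-periodic $w$ these $(R+1)^d$ events are
therefore disjoint. By stationarity they have equal probability.

\emph{Step 3: conclusion.}
Steps 1 and 2 give $H(\xi_B)\ge qd\log(R+1)$. We also have
$H(\xi_B)\ge H(\xi_0)\ge q\log(1/q)$. Averaging the two bounds,
\[
H(\xi_B)\ge\tfrac12\,q\log(1/y).
\]
The translates of $B$ by $(13R+1)\Z^d$ are at mutual distance greater than
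$R$, so they carry independent patterns. Let $\Omega$ be a cube with
$n\to\infty$ pixels. This independence, and the chain rule in lexicographic
order, give
\[
\frac{n-o(n)}{(13R+1)^d}\,H(\xi_B)\le H(\xi_\Omega)
\le nH(\xi_0\mid\xi_P)+o(n).
\]
The lemma follows because $13R+1\le13(R+1)$.
\end{proof}

\begin{lem}\label{lem:predict}
There is $e_d>0$, depending only on $d$, such that
$\E\{\xi_0-f(\xi_P)\}^2\ge e_d\,p(1-p)R^{-d}$ for every real function $f$.
\end{lem}

\begin{proof}
Let $\pi=\E(\xi_0\mid\xi_P)$ and $m=\E\min(\pi,1-\pi)$. Thus $m$ is the error
probability of the rounded predictor, and
\[
\E\{\xi_0-f(\xi_P)\}^2\ge\E\,\pi(1-\pi)\ge m/2.
\]
The binary entropy function is concave and symmetric about $1/2$. It is
bounded by $x\{1+\log(1/x)\}$, which increases on $(0,1]$. By Jensen's
inequality, $H(\xi_0\mid\xi_P)\le m\{1+\log(1/m)\}$.

Choose $\eta\in(0,1)$ with $\eta\{2+\log(1/\eta)\}<\frac12\,13^{-d}$. If
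$m\le\eta y$, then, since $\log(1/y)\ge1$,
\[
H(\xi_0\mid\xi_P)\le\eta\{2+\log(1/\eta)\}\,y\log(1/y).
\]
This contradicts Lemma~\ref{lem:entropy}. Hence
$m>\eta y\ge\eta\,p(1-p)(2R)^{-d}$.
\end{proof}

We can now prove the proposition. Let $\Sigma_i=(C_i(x-y))_{x,y\in\Omega}$,
so that $V=\tr(\Sigma_1\Sigma_2)$. Order $\Omega$ lexicographically. By
Gram--Schmidt orthogonalization, $\det\Sigma_i$ is the product over the pixels
of the mean squared error of the best affine prediction from the earlier
pixels. Stationarity and Lemma~\ref{lem:predict} give
$\det\Sigma_i\ge(e_dv_iR_i^{-d})^n$. The arithmetic--geometric mean
inequality, applied to the eigenvalues of
$\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$, yields
\[
\frac Vn\ge(\det\Sigma_1\det\Sigma_2)^{1/n}
\ge\frac{e_d^2\,v_1v_2}{(R_1R_2)^d}.
\]
Letting $\Omega$ grow through cubes gives the bound on $S$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

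\subsection{Covariance of the dead leaves sets}

Consider \eqref{eq:leaves}, with $g$ of mean $p$. Put
\[
\gamma(k)=\frac{|A\cap(A+k)|}{|A|},\qquad
\gamma_d(h)=\prod_{j=1}^d\gamma(h_j).
\]
Pixels $0$ and $h$ show the same leaf exactly when the shallowest leaf
containing at least one of them contains both. This has probability
$K(h)=\gamma_d(h)/\{2-\gamma_d(h)\}$, so
\begin{equation}\label{eq:K}
K=\sum_{m\ge1}2^{-m}\gamma_d^m,\qquad
K^2=\sum_{m\ge2}(m-1)2^{-m}\gamma_d^m.
\end{equation}
The phases are independent and uniform. The covariance is therefore
\begin{equation}\label{eq:cov}
C(h)=K(h)\sum_\zeta\alpha(\zeta)\,\zeta^{h_1+\dots+h_d},
\end{equation}
where $\zeta$ runs over the roots of unity whose order divides the period of
$g$, and $\alpha(\zeta)$ is the squared modulus of the corresponding Fourier
coefficient of $g-p$. In particular $\alpha(1)=0$. For two such sets with the
same $A$,
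\begin{equation}\label{eq:S}
S=\sum_{\zeta_1,\zeta_2}\alpha_1(\zeta_1)\alpha_2(\zeta_2)
\sum_{m\ge2}\frac{m-1}{2^m}
\Big(\sum_{k\in\Z}(\zeta_1\zeta_2)^k\gamma(k)^m\Big)^d.
\end{equation}
The next lemma bounds the innermost sum. It includes extra weights for use in
Appendix~\ref{app:window}.

\begin{lem}\label{lem:osc}
Fix a real polynomial $Q$ of degree $\nu$ with $Q(1)=1$, and a number
$\zeta\ne1$ of modulus one. Let $\ell\ge2\nu+4$, and suppose that
\begin{equation}\label{eq:A}
\sum_{k\in A}z^k=Q(z)(1+z+\dots+z^{\ell-1}).
\end{equation}
For integers $m\ge1$, $J\ge0$ and real numbers $L_1,\dots,L_J\ge2\ell$, let
\[
F(k)=\gamma(k)^m\prod_{i=1}^J(1-|k|/L_i)_+,\qquad
G=\sum_{k\in\Z}\zeta^kF(k).
\]
Then $G=O\{(m+J)^3\ell^{-1}\}$. If moreover $m\ge2$ and $Q(\zeta)=0$, then
\[
G=O\big\{(m+J)^3(\ell^{-2}+\max_iL_i^{-1})\big\},
\]
where an empty maximum is $0$. The constants depend only on $Q$ and $\zeta$.
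\end{lem}

\begin{proof}
Define $\rho$ by $\sum_k\rho(k)z^k=Q(z)Q(1/z)$. This sequence is symmetric,
supported in $[-\nu,\nu]$, and has sum $1$. By \eqref{eq:A}, $|A|=\ell$ and
$\gamma$ is the convolution of $\rho$ with $(1-|k|/\ell)_+$. Hence
\[
\gamma(k)=(1-|k|/\ell)_++O(1/\ell),
\]
and the error is zero if $\nu\le|k|\le\ell-\nu$ or $|k|\ge\ell+\nu$. Writing
$\nabla^2f(k)=f(k+1)-2f(k)+f(k-1)$, we also have
$\nabla^2\gamma(k)=-2\rho(k)/\ell$ for $|k|\le\nu$.

Put $D=m+J$. We use the identity
\[
(\zeta+\bar\zeta-2)\,G=\sum_k\zeta^k\nabla^2F(k)
\]
and split its right side into three ranges.

\emph{The range $|k|\le\nu$.} For $|k|\le\nu+1$, $F(k)$ is a product of $D$
factors in $[0,1]$, each equal to $1-O(1/\ell)$. Thus
\[
F(k)=1-m\{1-\gamma(k)\}-|k|\sum_iL_i^{-1}+O(D^2\ell^{-2}).
\]
This range therefore contributes
\[
-\frac{2m}{\ell}\,|Q(\zeta)|^2-2\sum_iL_i^{-1}+O(D^2\ell^{-2}).
\]

\emph{The range $\nu<|k|<\ell-\nu$.} At these points and their neighbors,
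$F(k)=\phi(|k|)$ with $\phi(x)=(1-x/\ell)^m\prod_i(1-x/L_i)$. On $[0,\ell]$
we have $|\phi''|\le D^2\ell^{-2}$ and $|\phi'''|\le D^3\ell^{-3}$. On each
of the two intervals that form this range, $\nabla^2F$ thus has supremum and
total variation $O(D^3\ell^{-2})$. The partial sums of $\zeta^k$ are bounded,
so Abel summation bounds the contribution by $O(D^3\ell^{-2})$.

\emph{The range $|k|\ge\ell-\nu$.} Only $O(1)$ terms are non-zero, and they
involve values of $F$ at which $\gamma=O(1/\ell)$. As
$0\le F\le\gamma^{\min(m,2)}$, they contribute $O(\ell^{-\min(m,2)})$.

Adding the three contributions proves both bounds.
\end{proof}

\subsection{Coprime denominators}

The lower bound in (i) follows from Proposition~\ref{prop:lower}. For the
upper bounds, in both (i) and (ii), we may assume that $R$ is large, since
independent pixels deal with bounded $R$.

Let $\mathcal G=\{ir+js:i,j\ge0\}$. Each of its elements has a unique
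representation with $0\le i<s$. This gives the classical identity (see
\citealp{Moree})
\[
\sum_{k\in\mathcal G}z^k=\frac{Q(z)}{1-z},\qquad
Q(z)=\frac{(1-z^{rs})(1-z)}{(1-z^r)(1-z^s)}.
\]
Here $Q$ is a polynomial of degree $\nu=(r-1)(s-1)$ with $Q(1)=1$.
Consequently every integer $\ell\ge\nu$ lies in $\mathcal G$, and then
$\mathcal G+\ell\subset\mathcal G$. The set
\[
A=\mathcal G\setminus(\mathcal G+\ell)
\]
satisfies \eqref{eq:A}, and $\max A=\ell+\nu-1$. For $(r,s)=(2,3)$ it is the
set \eqref{eq:fringe}.

Take $\ell=R-\nu$, with the patterns $g_1(k)=\mathbf 1\{k\bmod r<a\}$ and
$g_2(k)=\mathbf 1\{k\bmod s<b\}$. In \eqref{eq:S}, $\zeta_1\ne1$ is an $r$-th
root of unity and $\zeta_2\ne1$ is an $s$-th root of unity. By coprimality,
$\zeta_1\zeta_2$ is an $rs$-th root of unity that is neither an $r$-th nor an
$s$-th root. Hence $\zeta_1\zeta_2\ne1$ and $Q(\zeta_1\zeta_2)=0$. The second
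bound of Lemma~\ref{lem:osc}, with $J=0$, gives
\[
S=O\Big(\ell^{-2d}\sum_{m\ge2}m^{3d+1}2^{-m}\Big)=O(R^{-2d}).
\]

\subsection{Denominators with a common factor}

For the upper bound, take $A=\{0,\dots,R-1\}$, so that $Q=1$. Keep $g_1$ and
let $g_2(k)=\mathbf 1\{k\bmod rs<rb\}$, which has mean $b/s$. The Fourier
coefficients of $g_2-p_2$ vanish at all $r$-th roots of unity. Every non-zero
term of \eqref{eq:S} thus has $\zeta_1\zeta_2\ne1$, and the first bound of
Lemma~\ref{lem:osc} gives $S=O(R^{-d})$.

The lower bound uses an integrality argument of the kind found in
\citet{Yamada}. Let $u=\gcd(r,s)>1$. Choose $L$ with $2R+1\le L\le2R+u$ and
$L\equiv1\pmod u$. Given two block factors of range $R$, apply their local
rules to independent i.i.d.\ noises on the torus $(\Z/L\Z)^d$. Call the
resulting binary fields $\xi$ and $\xi'$.

Since $L\ge2R+1$, a lag on the torus has at most one representative $h$ with
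$\|h\|\le R$. If it has one, the two noise blocks overlap exactly as in
$\Z^d$, and the covariances at that lag are $C_1(h)$ and $C_2(h)$. Otherwise
the blocks are disjoint and the covariances vanish. Hence
\[
Z=\sum_x(\xi_x-p_1)(\xi'_x-p_2)
\]
satisfies $\E Z^2=L^dS$. On the other hand,
\[
rsZ=\sum_x(r\xi_x-a)(s\xi'_x-b)\equiv L^dab\equiv ab\pmod u.
\]
Both $a$ and $b$ are coprime to $u$, so $rsZ$ is a non-zero integer. It
follows that $S\ge(rs)^{-2}(2R+u)^{-d}$. \qed

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

\subsection{The estimation errors}

Let $M$ be a common upper bound, over $\|h\|\le R$, for
\[
\sum_u|C_1(u)|,\qquad\sum_u|\Cov(X_0X_h,X_uX_{u+h})|,
\]
and for the same sums with $Y$ in place of $X$. By $R$-dependence, one may
always take $M=(4R+1)^d$. For a positive definite function
$w:\Z^d\to[-1,1]$, put
\[
V(w)=\sum_hw(h)N_hC_1(h)C_2(h),\quad
\hat V(w)=\sum_{\|h\|\le R}w(h)N_h\hat C_1(h)\hat C_2(h).
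\]
Thus $V(1)=V$ and $\hat V(1)=\hat V_n$.

\begin{lem}\label{lem:est}
For every finite window, $\E|n\hat D_n-W|\le M$, $V(w)\ge0$, and
\[
\E|\hat V(w)-V(w)|=O\Big(R^dM+\sqrt{R^dM\,V(w)}\Big),
\]
with a constant depending only on $d$.
\end{lem}

\begin{proof}
For any finite set $E$, we have $\E(\sum_{x\in E}X_x)^2\le M|E|$, and likewise
for $Y$. As $n\hat D_n=W-n\bar X\bar Y$, the first claim follows from the
Cauchy--Schwarz inequality.

We may ignore the lags with $N_h=0$. Let
$\tilde C_1(h)=N_h^{-1}\sum_{x\in\Lambda_h}X_xX_{x+h}$, and define
$\tilde C_2$ in the same way. Then
\[
N_h\{\hat C_1(h)-\tilde C_1(h)\}
=N_h\bar X^2-\bar X\sum_{x\in\Lambda_h}(X_x+X_{x+h})
\]
has $L^1$ norm at most $3M$. All the $\hat C_i$ and $\tilde C_i$ are bounded
by $1$. Replacing $\hat C_i$ by $\tilde C_i$ in $\hat V(w)$ therefore costs
at most $6M(2R+1)^d$ in $L^1$.

Let $\Sigma_i^w=(w(x-y)C_i(x-y))_{x,y\in\Omega}$. It is positive
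semi-definite by the Schur product theorem, and its operator norm is at most
$M$. In particular
$V(w)=\tr(\Sigma_1\Sigma_2^w)=\tr(\Sigma_1^w\Sigma_2)\ge0$. Viewing $X$ and
$Y$ as vectors indexed by $\Omega$,
\begin{align*}
\sum_{\|h\|\le R}wN_h\tilde C_1\tilde C_2-V(w)
={}&\{X^\top\Sigma_2^wX-V(w)\}+\{Y^\top\Sigma_1^wY-V(w)\}\\
&+\sum_{\|h\|\le R}wN_h(\tilde C_1-C_1)(\tilde C_2-C_2).
\end{align*}
The estimator $\tilde C_i(h)$ is unbiased, with variance at most $M/N_h$. The
last sum thus has $L^1$ norm at most $M(2R+1)^d$.

The form $X^\top\Sigma_2^wX=\sum_xX_x(\Sigma_2^wX)_x$ has mean $V(w)$, and
its summands are independent at distances greater than $3R$. Since
$|X_x|\le1$,
\begin{align*}
\Var(X^\top\Sigma_2^wX)&\le(6R+1)^d\sum_x\E(\Sigma_2^wX)_x^2\\
&=(6R+1)^d\tr\{\Sigma_1(\Sigma_2^w)^2\}\le(6R+1)^dM\,V(w).
\end{align*}
The term in $Y$ is bounded in the same way.
\end{proof}

\subsection{Proof of (i) and (ii)}

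We use \citet[Theorem~2]{J88}. Consider a sequence of families, each made of
$n$ variables bounded by $1$. Suppose that each family has a dependency
graph, that is, a graph in which disjoint vertex sets with no edge between
them index independent subfamilies. Let $\Delta$ be its maximal degree, or
$1$ if it has no edge, and let $\sigma^2$ be the variance of the sum. If
$(n/\Delta)^{1/m}\Delta/\sigma\to0$ for some fixed integer $m$, then the
standardized sum converges to $\mathcal N(0,1)$.

The variables $X_xY_x$ have a dependency graph with $\Delta\le(2R+1)^d$.
Under (i), Proposition~\ref{prop:lower} gives
\[
R^{2d}/V=O(R^{4d}/n)=O\big(n^{-\varepsilon/(4d+\varepsilon)}\big).
\]
The criterion holds for $m$ large enough, so $W/\sqrt V\to\mathcal N(0,1)$.
By Lemma~\ref{lem:est} with $M=(4R+1)^d$, we have $\hat V_n/V\to1$ and
$(n\hat D_n-W)/\sqrt V\to0$ in probability. This proves (i).

On a cube, $N_h=n\prod_j(1-|h_j|/L)_+$. Hence $0\le n-N_h\le dnR/L$ for
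$\|h\|\le R$, and
\[
\frac{|n\hat S_n-\hat V_n|}{V}\le\frac{(2R+1)^d\,dnR}{LV}
=O\Big(\frac{R^{3d+1}}L\Big).
\]
Under (ii) this tends to $0$. Part (i) applies as well, because $3d+1\ge4$.
This proves (ii).

\subsection{Proof of (iii)}

Let $\Omega=\{1,\dots,L\}^d$. Define
\[
\theta=2^{-3d-4}t^{-2},\qquad \ell=\lceil L^{1/4}\rceil,\qquad
\lambda=\sqrt{\theta/(nR^d)},\qquad \mu=-R^d\log(1-\lambda).
\]
The assumptions imply that $\ell\to\infty$, $\ell=o(R)$, $n=o(R^{4d})$ and
$\mu\sim\lambda R^d=\sqrt{\theta R^d/n}\to0$. All statements below are for
$n$ large enough.

\medskip\noindent\emph{Step 1: construction.}
Start from the two dead leaves sets of Appendix~\ref{app:sharp} with coverage
rates $1/2$ and $1/3$, using \eqref{eq:fringe} with the present value of
$\ell$. Call them the backgrounds, and write $C_i^0$ for their covariances.

In each image and at each site $z$, independently, place the cube
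$z+\{0,\dots,R-1\}^d$ with probability $\lambda$. Give each cube of image $i$
an independent uniform depth and an independent color, equal to $1$ with
probability $p_i$ and to $0$ otherwise. A pixel covered by cubes takes the
color of the shallowest one. The other pixels keep their background value.
The resulting sets are independent block factors of range $R$, with the same
coverage rates as the backgrounds.

Let $\tau(h)=\prod_j(1-|h_j|/R)_+$. The probability $\beta(h)$ that $0$ and
$h$ are both uncovered, and the probability $\kappa(h)$ that they show the
same cube, are
\[
\beta=e^{-\mu(2-\tau)},\qquad\kappa=\frac{\tau}{2-\tau}\,(1-\beta).
\]
Split each centered image into its part on the uncovered pixels and its part
on the covered pixels. The two parts are centered and uncorrelated, with
covariances $\beta C_i^0$ and $v_i\kappa$. Therefore
\[
C_1C_2=v_1v_2\kappa^2+\psi,\qquad
\psi=\beta^2C_1^0C_2^0+\beta\kappa\,(v_2C_1^0+v_1C_2^0).
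\]
Let $W'$ be the sum of $X_xY_x$ over the pixels of $\Omega$ that are covered
in both images. Then $\E(W-W')^2=\sum_hN_h\psi(h)$.

\medskip\noindent\emph{Step 2: the backgrounds are negligible.}
For a vector $\mathbf k=(k_1,\dots,k_d)$ of non-negative integers, with sum
$|\mathbf k|$, put
\[
w_{\mathbf k}(h)=\prod_j(1-3|h_j|/L)_+^{k_j},
\]
where zeroth powers equal $1$. These functions are products of triangular
kernels, so they are positive definite. We claim that, uniformly in
$\mathbf k$,
\begin{equation}\label{eq:back}
(1+|\mathbf k|)^{-3d}\,\Big|\sum_hw_{\mathbf k}(h)N_h\psi(h)\Big|
=O(n^{1/2}+\mu n^{3/4})=o(R^{2d}).
\end{equation}

As functions of a complex variable $\tau$, both $\beta^2-1$ and $\beta\kappa$
are analytic and $O(\mu)$ on $|\tau|\le3/2$. By Cauchy's estimate, their
$i$-th Taylor coefficients are $O\{\mu(2/3)^i\}$. Expand $\psi$ by means of
these series, \eqref{eq:K} and \eqref{eq:cov}. In each resulting term, the
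sum over $h$ equals $n$ times a product of $d$ sums of the form treated in
Lemma~\ref{lem:osc}. The lengths $L_i$ belong to $\{R,L/3,L\}$. The frequency
is $\zeta_1\zeta_2$, $\zeta_1$ or $\zeta_2$, and is never $1$.

Consider first the terms that come from $C_1^0C_2^0$, that is, from the $1$
in $\beta^2=1+(\beta^2-1)$. They have $m\ge2$ and $Q(\zeta)=0$, and the
length $R$ does not occur. By the second bound of the lemma, their total is
$(1+|\mathbf k|)^{3d}$ times
\[
O\{n(\ell^{-2}+L^{-1})^d\}=O(n^{1/2}).
\]
Every other term carries a factor $O(\mu)$. By the first bound, their total
is $(1+|\mathbf k|)^{3d}$ times $O(\mu n\ell^{-d})=O(\mu n^{3/4})$. In both
cases, the geometric coefficients absorb the polynomial factors in $m$ and
$i$. Finally, $n^{1/2}=o(R^{2d})$ and
$\mu n^{3/4}=O(R^{d/2}n^{1/4})=o(R^{3d/2})$. This proves \eqref{eq:back}.

\medskip\noindent\emph{Step 3: the two variance estimates.}
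We have $\kappa\le\lambda R^d$, and $\kappa(h)=0$ for $\|h\|\ge R$. For
$\|h\|\le R/2$, we have $\kappa(h)\ge2^{-d-1}(1-e^{-\mu})$ and $N_h\ge n/2$.
Hence, for some $c>0$,
\begin{equation}\label{eq:cubes}
c\,\theta R^{2d}\le\sum_hN_h\kappa(h)^2\le n\sum_h\kappa(h)^2
\le2^d\theta R^{2d}.
\end{equation}
Together with \eqref{eq:back}, this gives
$V(w_{\mathbf k})=O\{(1+|\mathbf k|)^{3d}R^{2d}\}$.

We next bound $M$. A pixel is covered with probability $O(\mu)$. Each
covariance in the definition of $M$ therefore differs by $O(\mu)$ from its
value for the background, and it vanishes when $\|u\|>2R$. The background
value vanishes unless $u$ is within distance $\ell+1$ of $0$, $h$ or $-h$. So
we may take $M=O(\ell^d+\mu R^d)=o(R^d)$. Lemma~\ref{lem:est} now gives,
uniformly in $\mathbf k$,
\begin{equation}\label{eq:err}
\E|\hat V(w_{\mathbf k})-V(w_{\mathbf k})|
=(1+|\mathbf k|)^{3d}\,o(R^{2d}).
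\end{equation}

The case $\mathbf k=0$ deals with $\hat V_n$. For $\hat S_n$, we use
$(1-x)^{-1}=\frac32\sum_{k\ge0}(-\frac12)^k(1-3x)^k$ for $0\le x\le1/3$. This
expands $n/N_h$ in the functions $w_{\mathbf k}$ for $\|h\|\le R$, and yields
\[
n\hat S_n=(3/2)^d\sum_{\mathbf k}(-1/2)^{|\mathbf k|}\,\hat V(w_{\mathbf k}).
\]
By \eqref{eq:back} and \eqref{eq:err},
\begin{align*}
\hat V_n&=v_1v_2\sum_hN_h\kappa(h)^2+o_\P(R^{2d}),\\
n\hat S_n&=v_1v_2\,n\sum_h\kappa(h)^2+o_\P(R^{2d}).
\end{align*}
Since $v_1v_2=1/18$, it follows from \eqref{eq:cubes} that, with probability
tending to $1$,
\begin{equation}\label{eq:den}
0<\hat V_n\le2^d\theta R^{2d}\qquad\text{and}\qquad
0<n\hat S_n\le2^d\theta R^{2d}.
\end{equation}
Moreover, \eqref{eq:back} with $\mathbf k=0$ and the first claim of
Lemma~\ref{lem:est} give
\begin{equation}\label{eq:num}
n\hat D_n=W'+o_\P(R^d).
\end{equation}

\medskip\noindent\emph{Step 4: a single overlap of two cubes.}
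Call $(z,z')$ a \emph{contact} if the cubes based at $z$ and $z'$ share a
pixel of $\Omega$. It is \emph{occupied} if image 1 has a cube at $z$ and
image 2 has a cube at $z'$. There are at most $(L+R)^d(2R)^d\le4^dnR^d$
contacts.

Call a contact \emph{good} if $z\in\{1,\dots,L-R\}^d$ and
$z'-z\in\{0,\dots,\lfloor R/2\rfloor\}^d$. There are at least $4^{-d}nR^d$
good contacts. For each of them, the two cubes share at least $(R/2)^d$
pixels, all in $\Omega$.

A given good contact is occupied by two cubes of color $1$ with probability
$\lambda^2/6$. Conditionally on this, the expected number of other occupied
contacts is at most
\[
2(2R)^d\lambda+4^dnR^d\lambda^2=o(1)+4^d\theta\le1/2.
\]
With conditional probability at least $1/2$, it is thus the only occupied
contact. These events are disjoint for distinct good contacts. On each of
them, the pixels of $\Omega$ covered in both images are exactly those of the
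overlap, and no other cube covers them. Each contributes
$(1-p_1)(1-p_2)=1/3$ to $W'$. Hence
\[
\P\{W'\ge(R/2)^d/3\}\ge4^{-d}\theta/12.
\]
By \eqref{eq:den} and \eqref{eq:num}, on this event and outside a set of
vanishing probability, both $T_n$ and $T_n^*$ are at least
\[
\frac{(R/2)^d/4}{\sqrt{2^d\theta R^{2d}}}=t.
\]
This proves (iii), with $c'_d=2^{-5d-4}/12$. \qed

\medskip
To obtain the converse part of Remark~\ref{rem:positive}, suppose that
$L/R\to\infty$ and $L=o(R^2)$, and use backgrounds with independent pixels.
Then $C_i=\beta C_i^0+v_i\kappa\ge0$. The function $\psi$ is supported at
$0$, so the left side of \eqref{eq:back} is at most $n=o(R^{2d})$. We may
also take $M=O(1+\mu R^d)=o(R^d)$. The rest of Steps 3 and 4 is unchanged.

\end{document}
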